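\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epshat}{\widehat{\varepsilon}}
\newcommand{\epstil}{\widetilde{\varepsilon}}
\newcommand{\Thetahat}{\widehat{\Theta}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Radhat}{\widehat{\mathfrak{R}}_S}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\conv}{conv}

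\title{Valid and Instance-Optimal Inference\\ for Machine Learning Model Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk minimizers of a machine learning model can be covered by the set of parameters whose empirical risk is within some tolerance of the minimum. Dey and Williams obtain such a tolerance from a known uniform convergence function, but at sample size $m$ it can be too large by a factor of order $\sqrt m$. In this paper, we construct a data-driven tolerance that covers all risk minimizers at once, at every sample size, without assuming uniform convergence. We then show that it is asymptotically optimal with leading constant one. Wherever the empirical risk is locally Gaussian, it meets every high-probability bound met by another valid tolerance, even one tailored to the true distribution, up to an arbitrarily small change of level. This requires no smoothness, convexity or identifiability. In regular models the tolerance attains the Wilks quantile, including in misspecified logistic regression with $o(\sqrt m)$ parameters.
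\end{abstract}

\section{Introduction}
A trained machine learning (ML) model is usually an empirical risk minimizer (ERM), whereas the parameter one would like to know minimizes the population risk. A natural way to express the resulting uncertainty is to report the set $\Thetahat_S^\eps$ of $\eps$-almost ERMs ($\eps$-AERMs): those parameters whose empirical risk on the sample $S$ is within $\eps$ of the minimum. The main theorem of \citet{dey2023} states that if the model has uniform convergence function $f_{\rm uc}$ and the sample size satisfies $m\ge f_{\rm uc}(\eps/2,\alpha)$, then $\Thetahat_S^\eps$ is a $1-\alpha$ confidence set for the risk minimizers. Related sets appear in stochastic programming \citep{vogel2008}.

This guarantee has two costs. The function $f_{\rm uc}$ must be known, and the tolerance it gives is of order at least $m^{-1/2}$. In a regular parametric model a tolerance of order $m^{-1}$ would do, so the confidence set has diameter of order $m^{-1/4}$ in place of $m^{-1/2}$. Dey and Williams list this conservativeness among their open problems.

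Several lines of work reduce it. Local Rademacher complexities give data-driven comparisons between empirical and population near-minimizers \citep{koltchinskii2006}, often at the correct order but with large constants. Sample splitting in the style of \citet{wasserman2020} gives confidence sets for risk minimizers under a strong central condition \citep{dey2024} or under weak moment conditions \citep{takatsu2025,kim2025}. The latter sets attain optimal rates in many problems, again up to constants. Resampling methods \citep{chernozhukov2007,hansen2011,cella2022} can find the correct constant, but their coverage is asymptotic. Finite-sample validity together with the correct constant is known for particular parameters, notably means \citep{romano2000} and least squares coefficients \citep{derumigny2025}. This leaves the following question: can one rule, applied to an arbitrary ML model, be valid at every sample size and also asymptotically as small as validity permits? We show that it can, wherever the empirical risk has Gaussian fluctuations near its minimum.

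Our construction follows \citet{berger1994} and \citet{romano2000}. We retain the distributions that are compatible with the sample, and use the largest tolerance that any of them requires. The difficulty is that retained distributions may be mutually singular with the true distribution $P$, and need not share any of its regularity. The main insight is that four empirical checks suffice to deal with this. Any distribution that passes them and requires a non-negligible tolerance can be imitated by a small tilt of $P$, which we find with the minimax theorem. Every valid procedure has to protect against these tilts, so protecting against all retained distributions costs nothing more to first order.

Our contributions are as follows:
\begin{itemize}
\item We define a tolerance $\epshat$ that is valid for every model and sample size. When a uniform convergence function is available, $\epshat$ never exceeds the tolerance of Dey and Williams, up to an arbitrarily small change of level (Theorem~\ref{thm:valid}).
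\item We prove an oracle inequality with leading constant one (Theorem~\ref{thm:oracle}) and a matching lower bound for all valid tolerances (Theorem~\ref{thm:optimal}). These are our main results. The procedure is not told the rate, the dimension or the local geometry of the problem.
\item We compute the limiting constant for Donsker models with many minimizers (Corollary~\ref{cor:ties}) and for locally quadratic models of fixed or growing dimension (Corollary~\ref{cor:wilks}).
\end{itemize}

Section~\ref{sec:problem} formulates the problem and collects two standard tools. Section~\ref{sec:framework} constructs the tolerance and proves its finite-sample properties. Section~\ref{sec:optimal} proves optimality and gives examples. Section~\ref{sec:compare} compares the results with the closest earlier methods, and Section~\ref{sec:conclusion} discusses limitations.

\section{The Calibration Problem}\label{sec:problem}
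An ML model consists of hypotheses $h(\cdot\,;\theta)$, $\theta\in\Theta$, and a loss $L$. For $z=(x,y)$, write $\ell_\theta(z)=L(h(x;\theta),y)$. The sample $S=(Z_1,\dots,Z_m)$ is i.i.d.\ from $P$ and has empirical measure $P_S$. We write $Qf=\int f\,dQ$.

Prior knowledge is described by a class $\cP$ of distributions containing $P$. If the loss differences are bounded, $\cP$ may consist of all distributions. Otherwise it typically expresses a moment bound, without which informative inference is impossible even for a mean \citep{bahadur1956}. We assume that for each $Q\in\cP$ the loss differences are integrable and the excess risk
\[
\Delta_Q(\theta)=\sup_{\vartheta\in\Theta}Q(\ell_\theta-\ell_\vartheta)
\]
is finite. Then $\inf\Delta_Q=0$ and $Q(\ell_\theta-\ell_\vartheta)=\Delta_Q(\theta)-\Delta_Q(\vartheta)$. Put
\[
\Delta_S=\Delta_{P_S},\qquad \Theta_Q^\delta=\{\Delta_Q\le\delta\},\qquad \Thetahat_S^\eps=\{\Delta_S\le\eps\}.
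\]
As usual, suprema over function classes are assumed measurable. A statement holds with probability at least $p$ if it holds on a measurable event of probability at least $p$.

\begin{definition}
A tolerance $\epstil=\epstil(S)\in[0,\infty]$ is \emph{valid} at level $\alpha$ and slope $\lambda\in[1,\infty]$ if for every $Q\in\cP$,
\[
\Pr_{S\sim Q^m}\Big[\Theta_Q^\delta\subseteq\Thetahat_S^{\epstil+\lambda\delta}\text{ for all }\delta\ge0\Big]\ge1-\alpha,
\]
with the convention $\infty\cdot0=0$.
\end{definition}

At every slope, $\Thetahat_S^{\epstil}$ covers all risk minimizers simultaneously, and for $\lambda=\infty$ nothing more is asked. A finite slope also covers near-minimizers, which matters when no minimizer exists. The argument of Dey and Williams gives validity at slope $1$.

The event in the definition is $\{W_Q\le\epstil\}$, where for finite $\lambda$
\begin{equation}\label{eq:W}
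W_Q=\sup_{\theta}\big[\Delta_S(\theta)-\lambda\Delta_Q(\theta)\big]
=\sup_{\theta,\vartheta}\big[(P_S-Q)(\ell_\theta-\ell_\vartheta)-(\lambda-1)\Delta_Q(\theta)-\Delta_Q(\vartheta)\big].
\end{equation}
For $\lambda=\infty$, $W_Q$ is the supremum of $\Delta_S$ over $\Theta_Q^0$, with $\sup\varnothing=0$. Note that $W_Q$ is nonnegative and nonincreasing in $\lambda$.

\begin{definition}
The \emph{oracle tolerance} is $\eps^*(Q,a)=\inf\{t\ge0: Q^m[W_Q>t]\le a\}$.
\end{definition}

This is the best constant tolerance for a practitioner who knows that the distribution is $Q$.

For a function class $\F$ with envelope $F=\sup_{f\in\F}|f|$, let $\|\mu\|_\F=\sup_{f\in\F}|\mu f|$. With independent random signs $\xi_i$, define
\begin{align*}
\Radhat(\F)&=\E_\xi\sup_{f\in\F}\Big|\frac1m\sum_{i=1}^m\xi_if(Z_i)\Big|, & \Rad_Q(\F)&=\E_{Q^m}\Radhat(\F),\\
b_Q(\F)&=\Big(\E_{Q^m}\max_{i\le m}F(Z_i)^2\Big)^{1/2}, & B(\F)&=\sup_{Q\in\cP}b_Q(\F).
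\end{align*}
We write $\sd_Qf$ for the standard deviation of $f$ under $Q$. The first lemma collects standard facts \citep[see][]{boucheron2013}.

\begin{lemma}\label{lem:tools}
Let $S\sim Q^m$, $\Rad=\Rad_Q(\F)$, and $b_Q(\F)\le b$ with $0<b<\infty$. Then
\begin{itemize}
\item[(a)] $\E\|P_S-Q\|_\F\le2\Rad$;
\item[(b)] $\Var\Radhat(\F)\le\Rad b/m+b^2/m^2$;
\item[(c)] $\E\sup_{f\in\F}|(P_S-Q)f^2|\le8b(\Rad+b/m)$;
\item[(d)] $Q(F^2\,1\{F>2b\})\le2b^2/m$;
\item[(e)] $\Rad_{Q'}(\F)\le4\Rad$ for every distribution $Q'\le2Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is the symmetrization inequality. Let $M=\max_iF(Z_i)$ and $V=m\Radhat(\F)$, and let $V_i$ be $V$ with the $i$th summand omitted. Then $0\le V-V_i\le M$ and $\sum_iV_i\ge(m-1)V$. The Efron--Stein inequality gives
\[
\Var V\le\E[MV]\le b\big((\E V)^2+\Var V\big)^{1/2}.
\]
Hence $\Var V\le b\E V+b^2$, which is (b). The map $x\mapsto x^2$ is $2M$-Lipschitz on $[-M,M]$, so symmetrization and the contraction principle bound the left side of (c) by $8\E[M\Radhat(\F)]$. Cauchy--Schwarz and (b) now give (c). For (d), consider the event that exactly one $F(Z_i)$ exceeds $2b$. It yields
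\[
b^2\ge mQ(F^2\,1\{F>2b\})\Pr[M\le2b],
\]
and $\Pr[M\le2b]\ge3/4$.

For (e), let $a_n=\E\sup_f|\sum_{i\le n}\xi_if(Z_i')|$ with $Z'_i$ i.i.d.\ from $Q'$. This sequence is nondecreasing and subadditive. Since $Q$ is an equal mixture of $Q'$ and another distribution, Jensen's inequality gives $m\Rad\ge\E a_N$ for $N\sim\operatorname{Binom}(m,1/2)$. Finally, $\E a_N\ge a_{\lceil m/2\rceil}/2\ge a_m/4$.
\end{proof}

The second lemma is Lindeberg's replacement method applied to a smooth maximum, as in \citet{chatterjee2005} and \citet{chernozhukov2013}.

\begin{lemma}\label{lem:lindeberg}
Let $U,U'$ be centered random vectors in $\R^k$, $k\ge3$, whose coordinates have variance at most $v$ and whose covariance matrices differ entrywise by at most $\gamma$. Fix $p\in\R^k$. Let $M=\max_j(\sum_{i\le m}U_{ij}-p_j)$ for i.i.d.\ copies $U_i$ of $U$, and define $M'$ likewise. If $u>0$, $s=(\log k)/u$ and $0<w\le1/s$, then for every $t$,
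\[
\Pr[M>t+2u]\le\Pr[M'>t]+\frac{Cms}{u}\big(\gamma+swv+\Psi(U)+\Psi(U')\big),
\]
where $\Psi(U)=\E[\|U\|_\infty^2\,1\{\|U\|_\infty>w\}]$ and $C$ is universal.
\end{lemma}
\begin{proof}
The function $\Phi(x)=s^{-1}\log\sum_je^{s(x_j-p_j)}$ exceeds $\max_j(x_j-p_j)$ by an amount in $[0,u]$. Choose a smooth $\phi$ that increases from $0$ at $t+u$ to $1$ at $t+2u$, is constant elsewhere, and has $|\phi^{(i)}|\le Cu^{-i}$ for $i\le3$. Then $H=\phi\circ\Phi$ lies between the indicators that the maximum exceeds $t+2u$ and that it exceeds $t$.

Let $\pi_j(x)\propto e^{s(x_j-p_j)}$ be probability weights. The first three derivatives of $\Phi$ in direction $y$ are the mean, $s$ times the variance, and $s^2$ times the third central moment of $(y_j)$ under $\pi(x)$. As $1/u\le s$,
\[
\sum_{j,l}|\partial_{jl}H(x)|\le\frac{Cs}u,\qquad |D^3H(x)[y,y,y]|\le\frac{Cs^2}u\sum_j\pi_j(x)|y_j|^3 .
\]
If $\|y\|_\infty\le w$, then $\pi_j\le e^2\pi_j(x)$ on the segment from $x$ to $x+y$. The remainder in the second-order expansion of $H(x+y)$ about $x$ is then at most $C(s^2/u)w\sum_j\pi_j(x)y_j^2$. For every $y$ it is at most $C(s/u)\|y\|_\infty^2$. Now replace $U_i$ by $U_i'$ one index at a time. In expectation the linear terms vanish and the quadratic terms differ by at most $Cs\gamma/u$. Summing the $m$ errors proves the claim.
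\end{proof}

\section{A Data-Driven Framework for Inference}\label{sec:framework}
Fix a level $\alpha\in(0,1)$ and a slack $\beta\in(0,\alpha/4]$, which may be as small as desired, and put $A=40/\beta$. We measure each loss difference relative to the excess risks involved, as in the theory of ratio-type empirical processes \citep{gine2006}:
\[
\F_Q(r)=\conv\left\{\frac{\ell_\theta-\ell_\vartheta}{r\vee\Delta_Q(\theta)\vee\Delta_Q(\vartheta)}:\theta,\vartheta\in\Theta\right\},\qquad r>0.
\]
This class is convex and symmetric, its members satisfy $|Qf|\le1$, and
\begin{equation}\label{eq:nested}
\F_Q(r')\subseteq\F_Q(r)\subseteq(r'/r)\,\F_Q(r')\qquad\text{for }r\le r'.
\end{equation}
Define
\[
\Gamma_Q(r)=\Rad_Q(\F_Q(r))+\frac{b_Q(\F_Q(r))}m,\qquad r_Q=\inf\{r>0:\Gamma_Q(r)\le1/A\}.
\]
By \eqref{eq:nested}, $\Gamma_Q$ is nonincreasing, and it is continuous unless it is identically infinite. Thus $\Gamma_Q(r_Q)=1/A$ when $0<r_Q<\infty$. In that case we abbreviate
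\[
\F_Q=\F_Q(r_Q),\quad b_Q=b_Q(\F_Q),\quad \F_Q^t=\{f\in\F_Q:\sd_Qf\le t\},\quad \omega_Q(t)=\Rad_Q(\F_Q^t).
\]

\begin{definition}
A distribution $Q\in\cP$ is \emph{retained} by the sample $S$ if $r_Q\in\{0,\infty\}$, or if all of the following hold:
\begin{itemize}
\item[(C1)] $\|P_S-Q\|_{\F_Q}\le1/4$;
\item[(C2)] $\sup_{f\in\F_Q}|(P_S-Q)f^2|\le b_Q$;
\item[(C3)] $\omega_Q(t)\le4\Radhat(\F_Q^t)+Ab_Q/m$ for all $t\in(0,\infty]$;
\item[(C4)] $\|P_S-Q\|_{\F_Q^t}\le A\sqrt{\omega_Q(t)}$ for all $t\in(0,\infty]$.
\end{itemize}
The \emph{calibrated tolerance} is
\[
\epshat=\sup\{\eps^*(Q,\alpha-\beta):Q\text{ is retained by }S\}.
\]
\end{definition}

Condition (C3) is a lower bound on an empirical complexity. It discards $Q$ if the model looks simpler on the sample than it would under $Q$, and this is what replaces prior knowledge of $f_{\rm uc}$.

\begin{theorem}\label{thm:valid}
For every model, class $\cP$, sample size $m$ and slope $\lambda\in[1,\infty]$, the tolerance $\epshat$ is valid at level $\alpha$. Moreover, suppose that every $Q\in\cP$ satisfies
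\[
Q^m\Big[\sup_\theta|(P_S-Q)\ell_\theta|\le\eps/2\Big]\ge1-(\alpha-\beta),
\]
as it does when $m\ge f_{\rm uc}(\eps/2,\alpha-\beta)$. Then $\epshat\le\eps$ for every sample.
\end{theorem}
\begin{proof}
Let $S\sim Q^m$. We show that $Q$ is retained with probability at least $1-\beta$, and may assume $0<r_Q<\infty$. By Lemma~\ref{lem:tools}(a,c) and Markov's inequality, (C1) and (C2) each fail with probability at most $8/A$.

Put $x=Ab_Q/m>0$. If (C3) fails at $t$, then for some integer $j\ge0$ we have $2^jx<\omega_Q(t)\le2^{j+1}x$ and $\Radhat(\F_Q^t)<2^{j-1}x$. For each $t$ in this range, Lemma~\ref{lem:tools}(b) and Chebyshev's inequality bound the probability of the last event by $8b_Q/(m\omega_Q(t))\le8\cdot2^{-j}/A$. These events are nested as $t$ varies, so the same bound holds for their union. Summing over $j$ gives $16/A$.

If (C4) fails at a point with $4^{-j-1}<\omega_Q(t)\le4^{-j}$, then $\|P_S-Q\|_{\F_Q^t}>A2^{-j-1}$. These events are also nested, and each has probability at most $4\cdot2^{-j}/A$. Summing over $j\ge0$ gives $8/A$, and the points with $\omega_Q(t)=0$ contribute a null event. The four bounds add to $40/A=\beta$.

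Hence, with probability at least $1-\alpha$, $Q$ is retained and $W_Q\le\eps^*(Q,\alpha-\beta)\le\epshat$. For the second claim, \eqref{eq:W} shows that $W_Q\le\eps$ on the stated event. Thus $\eps^*(Q,\alpha-\beta)\le\eps$ for every $Q\in\cP$.
\end{proof}

Validity alone says nothing about size. \emph{From now on we assume that $\lambda\ge2$ and that $\sup_{\theta,\vartheta}|\ell_\theta-\ell_\vartheta|$ is square-integrable under every $Q\in\cP$.} In particular $\Gamma_Q(r)=O(1/r)$, so every $r_Q$ is finite.

\begin{lemma}\label{lem:local}
If $\|P_S-Q\|_{\F_Q(r)}\le1/4$, then $|\Delta_S-\Delta_Q|\le(r\vee\Delta_Q)/4$ and $W_Q\le r/4$. For finite $\lambda$, the last supremum in \eqref{eq:W} may then be restricted to $\theta,\vartheta\in\Theta_Q^r$. Consequently, $\eps^*(Q,\alpha-\beta)\le r_Q/4$ for every $Q\in\cP$.
\end{lemma}
\begin{proof}
Let $x=\Delta_Q(\theta)\vee\Delta_Q(\vartheta)$. By hypothesis, $P_S(\ell_\theta-\ell_\vartheta)$ is within $(r\vee x)/4$ of $\Delta_Q(\theta)-\Delta_Q(\vartheta)$. Maximizing over $\vartheta$ gives the upper bound on $\Delta_S(\theta)$, and letting $\Delta_Q(\vartheta)\to0$ gives the lower bound. The last bracket in \eqref{eq:W} is at most $(r\vee x)/4-x$, which never exceeds $r/4$ and is negative for $x>r$. Finally, for any $r>r_Q$ the hypothesis fails under $Q^m$ with probability at most $8/A\le\alpha-\beta$.
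\end{proof}

\begin{theorem}\label{thm:rate}
Let $\overline\Gamma(r)=\Rad_P(\F_P(r))+B(\F_P(r))/m$. For every $r>0$, the following hold together with $P^m$-probability at least $1-5A^2\overline\Gamma(r)$:
\begin{itemize}
\item[(a)] every retained $Q$ has $r_Q\le r$;
\item[(b)] every retained $Q$ with $r_Q>0$ has $r\vee\Delta_P\le2(r\vee\Delta_Q)$;
\item[(c)] $\epshat\le r/4$ and $\Thetahat_S^{\epshat}\subseteq\Theta_P^r$.
\end{itemize}
\end{theorem}
\begin{proof}
By Markov's inequality, except with probability $(8+4A^2)\overline\Gamma(r)$,
\[
\|P_S-P\|_{\F_P(r)}\le\frac14,\qquad \Radhat(\F_P(r))+\frac{B(\F_P(r))}m<\frac1{4A^2}.
\]
Let $Q$ be retained with $r_Q>0$, and put $r'=r\vee r_Q$. Lemma~\ref{lem:local} applies to both $P$ and $Q$ at radius $r'$, so
\[
r'\vee\Delta_P\le\tfrac43(r'\vee\Delta_S)\le\tfrac53(r'\vee\Delta_Q).
\]
If $r_Q>r$, this implies $\F_Q\subseteq2\F_P(r)$. Then (C3) at $t=\infty$ gives the contradiction
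\[
\frac1A=\omega_Q(\infty)+\frac{b_Q}m\le8\Radhat(\F_P(r))+\frac{2(A+1)B(\F_P(r))}m<\frac1A.
\]
Therefore $r'=r$, which proves (a) and (b). Part (c) follows from (a) and Lemma~\ref{lem:local}.
\end{proof}

Thus, although $\epshat$ is valid over all of $\cP$, its order is set by the local complexity of the model at $P$. The class $\cP$ enters the bound only through the tail quantity $B$.

\section{Optimal Choice of Tolerance}\label{sec:optimal}
We now pass from the order of $\epshat$ to its leading constant. In this section $m\to\infty$ with $\alpha,\beta,\lambda$ fixed. The model, $\cP$ and $P$ may all depend on $m$.

\subsection{Locally Gaussian Models}
\begin{definition}
Let $r_m>0$ and $1\le d_m=o(m)$, and put $\sigma_m=\sqrt{m/d_m}$ and $\G_m=\F_P(r_m)$. The model is \emph{locally Gaussian} at $P$, with scale $r_m$ and dimension $d_m$, if
\begin{itemize}
\item[(G1)] $\lim_{K\to\infty}\limsup_m\Rad_P(\F_P(Kr_m))=0$;
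\item[(G2)] $B(\G_m)=o(\sigma_m^2)$ and $\sup_{f\in\G_m}\sd_Pf=O(\sigma_m)$;
\item[(G3)] for all fixed $K,\tau>0$, the class $\{(\ell_\theta-\ell_\vartheta)/r_m:\theta,\vartheta\in\Theta_P^{Kr_m}\}$ can be covered by $e^{O(d_m)}$ balls of $\sd_P$-radius $\tau\sigma_m$;
\item[(G4)] $\lim_{\tau\downarrow0}\limsup_m\Rad_P(\{f\in\G_m:\sd_Pf\le\tau\sigma_m\})=0$.
\end{itemize}
\end{definition}

For $d_m=1$, these are the usual ingredients of a limit theorem for a localized empirical risk: a rate, a Lindeberg condition, total boundedness and equicontinuity. Apart from the bound on $B$, they concern only the true distribution. The risk may have any shape near its minimizers.

Our benchmark is the largest oracle tolerance among small tilts of $P$. For $0<c\le1$, let
\[
\cN(\rho,c)=\{P':dP'=(1+g)\,dP,\ Pg=0,\ Pg^2\le\rho/m,\ |g|\le c\}.
\]

\begin{theorem}\label{thm:oracle}
Let $2\le\lambda<\infty$, and let the model be locally Gaussian at $P$. For every $\eta\in(0,1)$ there are $\rho<\infty$ and $c_m\to0$ such that for all large $m$, with $P^m$-probability at least $1-\eta$,
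\[
\epshat\le\sup_{P'\in\cN(\rho d_m,c_m)}\eps^*(P',\alpha-2\beta)+\eta r_m .
\]
\end{theorem}
\begin{proof}
Write $\sigma=\sigma_m$. By (G1) and (G2), there is $K\ge1$ with $5A^2\overline\Gamma(Kr_m)\le\eta/3$ for large $m$. Set
\[
J=\frac{2K}\eta,\qquad \kappa=\min\Big\{\frac\beta5,\frac{\eta}{(2\lambda+4)K}\Big\},\qquad \kappa_0=\frac{\kappa^2}{20A^2}.
\]
Let $\G=J\G_m$ have envelope $F$, let $\G^t=\{f\in\G:\sd_Pf\le t\}$, and let $b=B(\G)\vee1$. Then $b=o(\sigma^2)$, and $\Rad_P(\G)=O(1)$ by \eqref{eq:nested}. Using (G4), fix $\tau>0$ with $\Rad_P(\G^{3\tau\sigma})\le\eta\kappa_0/9$ for large $m$.

By Lemma~\ref{lem:tools}(a,c) and Markov's inequality, there is a constant $C_1$ such that, with probability at least $1-\eta$, the conclusions of Theorem~\ref{thm:rate} hold at $r=Kr_m$ and
\begin{equation}\label{eq:good}
\Radhat(\G^{3\tau\sigma})+\|P_S-P\|_{\G^{3\tau\sigma}}\le\kappa_0,\qquad \sup_{f\in\G}|(P_S-P)f^2|\le C_1b.
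\end{equation}
Fix such a sample $S$ and any $Q$ that it retains. We must bound $\eps^*(Q,\alpha-\beta)$. All asymptotic estimates below are uniform in $S$ and $Q$.

If $r_Q\le\eta r_m$, Lemma~\ref{lem:local} gives the bound. Otherwise $\eta r_m<r_Q\le Kr_m$, and \eqref{eq:nested} and Theorem~\ref{thm:rate}(b) yield
\[
\F_Q\subseteq\frac K\eta\,\F_Q(Kr_m)\subseteq J\F_P(Kr_m)\subseteq\G,\qquad T:=\Theta_Q^{r_Q}\subseteq\Theta_P^{2Kr_m}.
\]
In particular $b_Q\le b$, and every $f\in\F_Q$ has $|Qf|\le1$ and $|Pf|\le J$.

\medskip\noindent\emph{Step 1: $Q$ inherits the equicontinuity of $P$.}
By (C2) and \eqref{eq:good}, $|Qf^2-Pf^2|\le(1+C_1)b$ on $\F_Q$. As the means are bounded and $\sigma\to\infty$,
\begin{equation}\label{eq:var}
\sup_{f\in\F_Q}|\Var_Qf-\Var_Pf|=o(\sigma^2).
\end{equation}
For large $m$ we therefore have $\F_Q\cap\G^{\tau\sigma}\subseteq\F_Q^{2\tau\sigma}\subseteq\G^{3\tau\sigma}$. Now (C3) and \eqref{eq:good} give
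\begin{equation}\label{eq:modulus}
\omega_Q(2\tau\sigma)\le4\kappa_0+\frac{Ab}m\le5\kappa_0=\frac{\kappa^2}{4A^2}.
\end{equation}
By (C4) and \eqref{eq:good}, $|(Q-P)f|\le\kappa/2+\kappa_0\le\kappa$ for $f\in\F_Q\cap\G^{\tau\sigma}$. The other members of $\F_Q$ have $\sd_Pf>\tau\sigma$ and $|(Q-P)f|\le1+J$. Hence
\begin{equation}\label{eq:dominated}
(Q-P)f\le\kappa+\nu\sd_Pf\quad\text{for all }f\in\F_Q,\qquad\text{where }\nu=\frac{1+J}{\tau\sigma}.
\end{equation}

\medskip\noindent\emph{Step 2: a tilt of $P$ imitates $Q$.}
The set $D=\{g\in L^2(P):Pg=0,\ Pg^2\le\nu^2\}$ is convex and weakly compact, and $\F_Q$ is a convex subset of $L^2(P+Q)$. The expression $(Q-P)f-P(gf)$ is affine and continuous in each variable. The minimax theorem \citep{sion1958} and \eqref{eq:dominated} give
\[
\min_{g\in D}\sup_{f\in\F_Q}\big[(Q-P)f-P(gf)\big]=\sup_{f\in\F_Q}\big[(Q-P)f-\nu\sd_Pf\big]\le\kappa.
\]
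Let $g_0$ attain the minimum. To obtain a density we truncate it. Put
\[
c_m=\sqrt b/\sigma\to0,\qquad g_1=g_0\,1\{|g_0|>c_m/2\},\qquad g=g_0-g_1+Pg_1 .
\]
Then $Pg=0$, $|g|\le c_m$ and $Pg^2\le\nu^2$. So $dP'=(1+g)\,dP$ defines a member of $\cN(\rho d_m,c_m)$ with $\rho=(1+J)^2/\tau^2$. We have $P|g_1|\le2\nu^2/c_m$. Splitting according to whether $F\le2b$ and using Lemma~\ref{lem:tools}(d), we find for $f\in\F_Q$ that
\[
|P((g_0-g)f)|=|P(g_1(f-Pf))|\le\frac{2(2b+J)\nu^2}{c_m}+\nu b\sqrt{\frac2m}=O(c_m),
\]
since $\sigma\le\sqrt m$. As $\F_Q$ is symmetric, for large $m$
\begin{equation}\label{eq:match}
\|Q-P'\|_{\F_Q}\le2\kappa\le1.
\end{equation}
For $\theta\in T$ and arbitrary $\vartheta\in\Theta$, it follows that
\[
P'(\ell_\theta-\ell_\vartheta)\le\Delta_Q(\theta)-\Delta_Q(\vartheta)+2\kappa\,(r_Q\vee\Delta_Q(\vartheta)).
\]
Taking the supremum over $\vartheta$,
\begin{equation}\label{eq:excess}
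\Delta_{P'}(\theta)\le\Delta_Q(\theta)+2\kappa r_Q\qquad\text{for all }\theta\in T.
\end{equation}
Moreover $|P'f^2-Pf^2|\le c_mPf^2=o(\sigma^2)$, so \eqref{eq:var} also holds with $P'$ in place of $P$. Applying it to $(f\pm f')/2\in\F_Q$ shows that covariances of members of $\F_Q$ under $Q$ and $P'$ differ by $o(\sigma^2)$.

\medskip\noindent\emph{Step 3: comparison of the oracle tolerances.}
To each pair $(\theta,\vartheta)\in T^2$ attach
\[
f=\frac{\ell_\theta-\ell_\vartheta}{r_Q}\in\F_Q,\qquad p=\frac{(\lambda-1)\Delta_Q(\theta)+\Delta_Q(\vartheta)}{r_Q}\in[0,\lambda].
\]
By (G3) and $r_Q>\eta r_m$, we can partition $T^2$ into $e^{O(d_m)}$ cells, within each of which $\sd_P(f-f')\le\tau\sigma$ and $|p-p'|\le\kappa$. Choose representatives $(f_j,p_j)_{j\le k}$, with repetitions if needed so that $k\ge3$. For $\mu\in\{Q,P'\}$, draw a fresh sample $S'\sim\mu^m$, compute $W_\mu$ from $S'$, and set
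\[
M_\mu=\max_{j\le k}\big[(P_{S'}-\mu)f_j-p_j\big].
\]
Within a cell, $(f-f_j)/2\in\F_Q^{2\tau\sigma}$. Under $Q^m$, the sample $S'$ satisfies (C1) except with probability $8/A=\beta/5$, and then Lemma~\ref{lem:local} gives
\[
W_Q/r_Q\le M_Q+\kappa+2\|P_{S'}-Q\|_{\F_Q^{2\tau\sigma}}.
\]
By \eqref{eq:modulus}, the last term has mean at most $\kappa^2$. Combining this with \eqref{eq:W} and \eqref{eq:excess},
\begin{equation}\label{eq:discrete}
\Pr[W_Q/r_Q>M_Q+2\kappa]\le\beta/5+\kappa,\qquad M_{P'}\le W_{P'}/r_Q+2\lambda\kappa .
\end{equation}

Apply Lemma~\ref{lem:lindeberg} to the vectors $((f_j(Z)-\mu f_j)/m)_{j\le k}$ with $Z\sim\mu$, taking $u=\kappa$ and $w=4b/m$. Here $s=O(d_m)$, so $sw=O(b/\sigma^2)\to0$ and $ms/u=O(m^2/\sigma^2)$. By (G2) and Step 2, $v=O(\sigma^2/m^2)$ and $\gamma=o(\sigma^2/m^2)$. Both vectors have sup-norm at most $(F+2)/m$, which exceeds $w$ only if $F>2b$. Since $Q,P\in\cP$ and $P'\le2P$, Lemma~\ref{lem:tools}(d) bounds both $\Psi$ terms by $O(b^2/m^3)=o(\sigma^2/m^2)$. Therefore, uniformly in $t$,
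\[
\Pr[M_Q>t+2\kappa]\le\Pr[M_{P'}>t]+o(1).
\]
Take $t=\eps^*(P',\alpha-2\beta)/r_Q+2\lambda\kappa$. With \eqref{eq:discrete}, we obtain
\[
\Pr\big[W_Q>\eps^*(P',\alpha-2\beta)+(2\lambda+4)\kappa r_Q\big]\le\alpha-2\beta+\beta/5+\kappa+o(1)\le\alpha-\beta
\]
for large $m$. As $(2\lambda+4)\kappa r_Q\le\eta r_m$, this proves $\eps^*(Q,\alpha-\beta)\le\eps^*(P',\alpha-2\beta)+\eta r_m$. Taking the supremum over retained $Q$ completes the proof.
\end{proof}

The tilts in Theorem~\ref{thm:oracle} are too close to $P$ for any procedure to rule them out. This gives the matching lower bound.

\begin{theorem}\label{thm:optimal}
Suppose that for some fixed $c\in(0,1]$, the class $\cP$ contains every distribution $P'$ with $|dP'/dP-1|\le c$. Let $\epstil$ be any measurable tolerance that is valid at level $\alpha-3\beta$ and slope $\lambda$. It may be designed with knowledge of $P$.
\begin{itemize}
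\item[(a)] For all $m$, $\rho\ge0$ and $t\ge0$, if $P^m[\epstil>t]\le\beta^2e^{-\rho}$, then
\[
t\ge\sup_{P'\in\cN(\rho,c)}\eps^*(P',\alpha-2\beta).
\]
\item[(b)] Under the hypotheses of Theorem~\ref{thm:oracle}, if $d_m^{-1}\log P^m[\epstil>t_m]\to-\infty$ for a deterministic sequence $t_m$, then
\[
\epshat\le t_m+o_P(r_m).
\]
For bounded $d_m$, the condition says only that $P^m[\epstil\le t_m]\to1$.
\end{itemize}
\end{theorem}
\begin{proof}
For $P'\in\cN(\rho,c)$, the likelihood ratio of the sample has second moment $(1+Pg^2)^m\le e^\rho$ under $P^m$. By Cauchy--Schwarz, $(P')^m[\epstil>t]\le\beta$. Validity at $P'$ then gives $(P')^m[W_{P'}>t]\le\alpha-2\beta$, which is (a). For (b), fix $\eta$ and take $\rho$ and $c_m$ from Theorem~\ref{thm:oracle}. For large $m$, part (a) applies with $\rho d_m$, and $c_m\le c$. Hence $\epshat\le t_m+\eta r_m$ with probability at least $1-\eta$.
\end{proof}

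The condition on $\cP$ holds if $\cP$ contains all distributions, or if it is defined by a moment bound that a fixed $P$ satisfies strictly.

\subsection{Examples}
We now evaluate the benchmark. Since $\epshat$ is nonincreasing in $\lambda$, upper bounds at finite slopes also apply at $\lambda=\infty$. We begin with models that have many risk minimizers.

\begin{corollary}\label{cor:ties}
Fix the model, $\cP$ and $P$, and let $\lambda\in[2,\infty]$. Suppose that $\Theta$ is a compact metric space and that $\ell_\theta-\ell_\vartheta$ is continuous in $L^2(P)$. Suppose that $\cL=\{\ell_\theta-\ell_\vartheta\}$ is $P$-Donsker with Gaussian limit $\mathbb G$, and that its squared envelope is uniformly integrable over $\cP$. Let $q(a)$ be the $(1-a)$-quantile of $\sup_{\theta,\vartheta\in\Theta_P^0}\mathbb G(\ell_\theta-\ell_\vartheta)$. Then
\[
\sqrt m\,\epshat\le q(\alpha-3\beta)+o_P(1),\qquad \liminf_m\sqrt m\,\eps^*(P,\alpha)\ge q(\alpha).
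\]
\end{corollary}
\begin{proof}
Take $r_m=m^{-1/2}$ and $d_m=1$, so that $\F_P(Kr_m)\subseteq(\sqrt m/K)\conv\cL$. Uniform integrability gives $B(\cL)=o(\sqrt m)$, and (G2) follows. The convex hull of a Donsker class is Donsker. A Donsker class is totally bounded in $\sd_P$, and its centered, symmetrized empirical process is bounded and asymptotically equicontinuous in mean \citep[Sections 2.3 and 2.10]{vaart1996}. Centering changes the Rademacher complexity of a subclass of $\G_m$ by at most $m^{-1/2}$. This gives (G1), (G3) and (G4).

Take $\lambda=2$ and any sequence $P'\in\cN(\rho,c_m)$ with $c_m\to0$. Under $P'$, the process $\sqrt m(P_S-P')$ on $\cL$ still converges to $\mathbb G$: the marginals converge by Lindeberg's theorem, and equicontinuity follows from Lemma~\ref{lem:tools}(a,e). Also $\Delta_{P'}\to\Delta_P$ uniformly. So for each $\delta>0$, with probability tending to one, only pairs in $\Theta_P^\delta$ contribute to \eqref{eq:W}, and
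\[
\sqrt m\,W_{P'}\le\sup_{\theta,\vartheta\in\Theta_P^\delta}\sqrt m(P_S-P')(\ell_\theta-\ell_\vartheta).
\]
The right side converges in law to the corresponding supremum of $\mathbb G$. By compactness and continuity, this decreases to the supremum over $\Theta_P^0$ as $\delta\downarrow0$. Hence $\limsup_m\sqrt m\,\eps^*(P',\alpha-2\beta)\le q(\alpha-3\beta)$, and Theorem~\ref{thm:oracle} gives the first claim. The second follows from $W_P\ge\sup_{\theta,\vartheta\in\Theta_P^0}(P_S-P)(\ell_\theta-\ell_\vartheta)$.
\end{proof}

Thus $\epshat$ pays only for fluctuations among the true minimizers, whereas a uniform convergence function pays for all of $\Theta$. If the minimizer is unique, then $q=0$ and we should look at a finer scale.

Let $\Theta\subseteq\R^d$ with $d=o(m)$, and put $\delta_m=\sqrt{d/m}$. Choose coordinates so that $0$ is the risk minimizer, and write $f_\theta=\ell_\theta-\ell_0$. We call the model \emph{locally quadratic} if the following hold for some constant $C\ge1$.
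\begin{itemize}
\item[(Q1)] $\Delta_P(\theta)\ge|\theta|^2/C$. Uniformly in $t\ge\delta_m$, the class $\{f_\theta:|\theta|\le t\}$ has $\Rad_P=O(t\delta_m)$, $\sup\sd_P=O(t)$ and $B=o(t/\delta_m)$.
\item[(Q2)] There is a score $\psi$ with $P\psi=0$, covariance $\Sigma\preceq CI$, and $|\psi|^2/d$ uniformly integrable in $m$. For each fixed $K$, uniformly on $|\theta|\le K\delta_m$, we have $\Delta_P(\theta)=|\theta|^2/2+o(\delta_m^2)$, and the class of remainders $f_\theta-\theta^\top\psi$ has $\sup\sd_P=o(\delta_m)$ and $\Rad_P=o(\delta_m^2)$.
\end{itemize}

\begin{corollary}\label{cor:wilks}
A locally quadratic model is locally Gaussian with $r_m=d/m$ and $d_m=d$. Let $\chi(a)$ be the $(1-a)$-quantile of $|N(0,\Sigma)|^2$. If $\Theta$ is closed and convex and $\lambda=\infty$, then
\[
2m\,\epshat\le\chi(\alpha-2\beta)+o_P(d).
\]
If also $\operatorname{dist}(0,\R^d\setminus\Theta)/\delta_m\to\infty$, then $2m\,\eps^*(P,a)=\chi(a)+o(d)$ for each $a\in(0,1)$.
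\end{corollary}
\begin{proof}
Here $\sigma_m=1/\delta_m$. For $K\ge1$, let $\mathcal E_K=\{f_\theta/(K\delta_m\vee|\theta|)^2:\theta\in\Theta\}$. Summing (Q1) over dyadic shells gives
\begin{equation}\label{eq:shells}
\Rad_P(\mathcal E_K)=O(1/K),\qquad \sup_{f\in\mathcal E_K}\sd_Pf=O(\sigma_m/K),\qquad B(\mathcal E_K)=o(\sigma_m^2),
\end{equation}
uniformly in $K$. The class $\F_P(K^2r_m)$ lies in $2C$ times the symmetric convex hull of $\mathcal E_K$, so (G1) and (G2) hold. Condition (G3) follows from (Q2) and the volume bound for covering a Euclidean ball.

For (G4), express $f\in\G_m$ through $\mathcal E_1$ and linearize the terms with $|\theta|\le K\delta_m$. This gives $f=v^\top\psi+f'$. By \eqref{eq:shells} and (Q2), $f'$ ranges over a class for which both $\Rad_P$ and $\sup\sd_P/\sigma_m$ are $O(1/K)+o(1)$. If $\sd_Pf\le\tau\sigma_m$, then $\sd_P(v^\top\psi)\le(\tau+O(1/K)+o(1))\sigma_m$. By Cauchy--Schwarz,
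\[
\Rad_P(\{v^\top\psi:\sd_P(v^\top\psi)\le x\})\le x\delta_m .
\]
The complexity in (G4) is therefore at most $\tau+O(1/K)+o(1)$, and $K$ is arbitrary.

Now let $\Theta$ be closed and convex. Fix a finite $\lambda$ and a sequence $P'\in\cN(\rho d,c_m)$ with $c_m\to0$. We have $|(P'-P)f|\le\sqrt\rho\,\delta_m\sd_Pf$. Hence, for large fixed $K$,
\[
\Delta_{P'}(\theta)\ge P'f_\theta\ge|\theta|^2/(2C)\qquad\text{when }|\theta|>K\delta_m .
\]
On $|\theta|\le K\delta_m$ we have $P'f_\theta=|\theta|^2/2+\theta^\top P'\psi+o(r_m)$, where $|P'\psi|=O(\delta_m)$. Let $\theta^*$ be the projection of $-P'\psi$ on $\Theta$, so that $|\theta^*|\le|P'\psi|$. By convexity, $\Delta_{P'}(\theta)\ge|\theta-\theta^*|^2/2-o(r_m)$ on this ball.

Let $S\sim(P')^m$. By \eqref{eq:shells} and Lemma~\ref{lem:tools}(a,e), $\|P_S-P'\|_{\mathcal E_K}\le1/(8C)$ except with probability $O(1/K)$. On this event, pairs with $|\theta|\vee|\vartheta|>K\delta_m$ contribute negatively to \eqref{eq:W}. For the other pairs we use (Q2), again with Lemma~\ref{lem:tools}(a,e). Writing $\bar\psi=(P_S-P')\psi$ and letting $K$ be arbitrarily large, we obtain
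\begin{align*}
W_{P'}&\le\sup_{\theta,\vartheta\in\R^d}\Big[(\theta-\vartheta)^\top\bar\psi-\frac{\lambda-1}2|\theta-\theta^*|^2-\frac12|\vartheta-\theta^*|^2\Big]+o_{P'}(r_m)\\
&=\frac{\lambda}{2(\lambda-1)}|\bar\psi|^2+o_{P'}(r_m).
\end{align*}

The $(1-a)$-quantile of $m|\bar\psi|^2$ is $\chi(a)+o(d)$. It suffices to check this along subsequences. If $d$ is constant and $\Sigma$ converges, it follows from Lindeberg's theorem. If $d\to\infty$, expand the square. The diagonal terms sum to $\operatorname{tr}\Sigma+o_{P'}(d)$ by uniform integrability, the off-diagonal sum is centered with variance $O(d)$, and $\chi(a)=\operatorname{tr}\Sigma+o(d)$.

Theorem~\ref{thm:oracle} now bounds $2m\epshat$ by $\frac\lambda{\lambda-1}\chi(\alpha-2\beta)+o_P(d)$. Since $\chi(\alpha-2\beta)=O(d)$ and $\lambda$ is arbitrary, the bound at slope $\infty$ follows. For the last claim, the same expansion with $P'=P$ gives $\Delta_S(0)=|\bar\psi|^2/2+o_P(r_m)$, because $-\bar\psi\in\Theta$ with probability tending to one.
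\end{proof}

\begin{example}\label{ex:lipschitz}
Let $\Theta\subset\R^d$ be fixed, compact and convex. Suppose that $|\ell_\theta-\ell_\vartheta|\le\Lambda|\theta-\vartheta|$, with $\Lambda^2$ uniformly integrable over $\cP$. Let $P$ have a unique minimizer, in the interior of $\Theta$, at which the loss is differentiable in $L^2(P)$ and the risk has a nondegenerate second-order expansion. This includes quantile regression and norm-constrained least squares under their usual conditions.

Normalize the Hessian to be the identity. Compactness, Dudley's entropy bound and $B(\{\Lambda\})=o(\sqrt m)$ give (Q1). The rescaled remainders $\sqrt m\,f_{u/\sqrt m}-u^\top\psi$ are $2\Lambda$-Lipschitz in $u$ and tend to zero in $L^2(P)$, so a finite net and the same entropy bound give (Q2). Corollary~\ref{cor:wilks} shows that our confidence set is asymptotically no larger than the oracle Wilks region at level $\alpha-2\beta$. It remains valid in finite samples at all the irregular members of $\cP$.
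\end{example}

\begin{remark}
In Example~\ref{ex:lipschitz} the slack can be removed by a diagonal argument of the kind used by \citet{derumigny2025}. Let $\cP_k$ consist of those $P$ whose minimizer is at least $1/k$ from the boundary, whose quadratic growth constant and Hessian eigenvalues lie in $[1/k,k]$, and whose two expansions have relative error at most $k|\theta|^{1/k}$. Corollary~\ref{cor:wilks} holds along every sequence from $\cP_k$, and hence uniformly over $\cP_k$. So there is an increasing sequence $m_k$ such that, with $\beta=\alpha/(4k)$,
\[
P^m\big[2m\epshat\le\chi(\alpha-2\beta)+1/k\big]\ge1-1/k\qquad\text{for all }m\ge m_k,\ P\in\cP_k .
\]
Use this $\beta$ for $m_k\le m<m_{k+1}$. The resulting tolerance is valid over $\cP$ at every sample size, and $P$ is retained with probability tending to one. At every $P\in\bigcup_k\cP_k$ with $\Sigma\ne0$, it follows that $\epshat/\eps^*(P,\alpha)\to1$ in probability and that the coverage tends to exactly $1-\alpha$.
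\end{remark}

\begin{example}\label{ex:logistic}
Consider the logistic loss $\log(1+e^{-yx^\top\theta})$ with $y=\pm1$, $|x|\le C\sqrt d$, and $\Theta$ a closed ball. Let $\cP$ contain all distributions on this sample space. Suppose that $Pxx^\top\preceq CI$, that the Hessian of the risk is at least $I/C$ on $\Theta$, and that the minimizer is at least $1/C$ from the boundary. The model may be misspecified. Let $d\to\infty$ with $d^2=o(m)$.

The contraction principle gives $\Rad_P=O(t\delta_m)$ in (Q1), and $B=O(t\sqrt d)=o(t/\delta_m)$. On $|\theta|\le K\delta_m$, the remainder is a function of $x^\top\theta$ that vanishes at zero and has Lipschitz constant $O(d/\sqrt m)=o(1)$. Contraction gives the remainder bounds in (Q2), and the error in the expansion of the risk is $O(P|x^\top\theta|^3)=o(\delta_m^2)$. If $\operatorname{tr}\Sigma$ is of order $d$, then $\chi(\alpha-2\beta)/\chi(\alpha)\to1$. For every fixed $\beta$, we conclude that
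\[
\epshat\le(1+o_P(1))\,\eps^*(P,\alpha).
\]
\end{example}

\begin{example}
The supremum over tilts can be strictly larger than the oracle tolerance at $P$. Let $\Theta=[0,1]$, $\ell_\theta(z)=(\theta-z)^2/2$ and $\lambda=\infty$. Let $\cP$ contain all distributions on $[-1,1]$, and let $P$ be uniform on $\{-1,1\}$. Put $a=\alpha-2\beta<1/2$, and write $z_a$ for the upper standard normal quantile. Then $W_P=(\bar Z\vee0)^2/2$, so $2m\,\eps^*(P,a)\to z_a^2$.

The tilt $g(z)=\mu z$ with $\mu=\sqrt{\rho/m}$ moves the minimizer to $\mu$, and $W_{P'}=(\bar Z-\mu)^2/2$ whenever $\bar Z\ge0$. Letting $\rho$ be large in Theorem~\ref{thm:optimal}(a) shows that any competitor with $P^m[\epstil\le t_m]\to1$ has $\liminf 2mt_m\ge z_{a/2}^2$. By Corollary~\ref{cor:wilks}, $\epshat$ attains this larger constant.
\end{example}

The first assertion of Corollary~\ref{cor:wilks} does not use convexity. Theorem~\ref{thm:optimal} therefore also applies to singular parameter spaces, such as sets of sparse vectors or low-rank matrices, where the optimal constant need not have a closed form.

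\section{Comparison to Other Finite-Sample Methods}\label{sec:compare}
The closest work in method is \citet{romano2000}, who obtain conservative and asymptotically efficient intervals for a bounded mean and indicate extensions to other settings. \citet{derumigny2025} give closed-form intervals with both properties for means and least squares coefficients under moment conditions. In these problems the target is a smooth functional of the distribution. The set of risk minimizers need not even be continuous in the distribution, and the order of its oracle tolerance can change between distributions that are arbitrarily close. Conditions (C1)--(C4) and the tilting argument are what allow the approach to work in this generality.

Theorem~\ref{thm:rate} is a variant of the localization bounds of \citet{koltchinskii2006}. We claim no novelty for the order it gives, and for bounded losses his bounds depend better on the confidence level. Those bounds determine the tolerance only up to constants. Theorems~\ref{thm:oracle} and~\ref{thm:optimal} identify the best leading constant at each locally Gaussian distribution and attain it.

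The sample-splitting sets of \citet{dey2024} and \citet{takatsu2025} are much easier to compute than ours. Their guarantees cover one minimizer at a time, and splitting has a first-order cost. For a Gaussian mean of growing dimension, \citet{dunn2023} find that the expected squared radius of the split likelihood ratio set is about $4$ times that of the Wilks region, or about $3/2$ times after repeated splitting. In volume, these losses are exponential in the dimension. The corresponding ratio in Example~\ref{ex:logistic} is $1$. The bias correction of \citet{takatsu2025b} restores exact limiting coverage for split sets, but its validity is asymptotic and requires regularity.

\section{Concluding Remarks and Future Work}\label{sec:conclusion}
We have shown that the set of almost ERMs can be calibrated from the data, with finite-sample coverage of all risk minimizers and no uniform convergence function. In locally Gaussian models, the calibrated tolerance is bounded to first order by the largest oracle tolerance among nearby distributions, and no valid rule stays below that value with overwhelming probability.

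The results have three limitations. First, $\epshat$ is defined by an optimization over distributions, and we give no efficient algorithm for it. The proof suggests approximating it by a bootstrap over small reweightings of the sample. Second, optimality is asymptotic, and in general it allows the slack $3\beta$ in the level. Third, Theorem~\ref{thm:optimal}(b) compares AERM sets at a finite slope. At slope $\infty$ we have matching bounds only in the settings of Section~4.2, and we make no claim about the smallest volume among sets of other shapes. It would also be useful to find the optimal constant when single observations matter at the local scale, as in classification with a hard margin, where the limits are Poisson.

\end{document}
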